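\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{A memory-for-memory tradeoff for retrieving and protecting heavily perturbed statistical databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A memory-for-memory tradeoff for perturbed databases}
\institute{}
\maketitle

\begin{abstract}
We give bounds on the noise that protects a $D$-bit statistical database when the attacker keeps $S\le D$ bits between queries and the curator keeps $m\le D$ bits. Both have private read-only randomness, and the attacker asks a sufficiently large polynomial number of adaptive linear queries. For $m$ above a polylogarithm, we construct a curator with error $\tilde O(\sqrt{D(1+S/m)})$ that is differentially private against all such attackers. For $S$ above a multiple of $\log D$, we prove that every private curator has error $\tilde\Omega(\sqrt{D(1+S/(m+\sqrt S))})$. The bounds match when $m\ge\sqrt S$; below that a gap remains. In particular, up to polylogarithmic factors, the Dinur--Nissim noise level $\sqrt D$ is attainable exactly when the curator has as much memory as the attacker. The lower bound comes from a polynomial-time black-box attack that also works through a binary threshold oracle. It starts from a noisy projection of the database onto a secret random $d$-dimensional subspace, and uses $O(d\log D)$ bits of memory to write out almost all $D$ entries.
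\end{abstract}

\section{Introduction}

A curator holds a database of $D$ sensitive bits and gives noisy answers to linear queries about it. Dinur and Nissim \cite{DN} showed that noise $o(\sqrt D)$ lets an attacker retrieve almost all of the bits (see also \cite{DMT,DY}). Noise $\tilde O(\sqrt D)$ is enough for differential privacy over polynomially many adaptive queries \cite{HR,GRU}, if the curator maintains a full-size model of the database. Some memory is unavoidable: Dwork, Naor and Vadhan \cite{DNV} proved that a stateless private mechanism can answer only about quadratically many counting queries.

Choromanski, Rostamizadeh and Syed \cite{CRS} drew attention to the memory of the \emph{attacker}. They considered noise as large as $D$, queries drawn from a $d$-dimensional subspace, and an oracle that reveals only a comparison with a threshold. Their algorithm keeps $O(d)$ counters and intervals and learns the projection of the database onto the subspace. It needs the noise to be independent from query to query, which is to say that the curator remembers nothing. It also learns nothing outside the subspace. This leaves the underlying question open: how heavy a perturbation can a small attacker remove when the curator is free to correlate the noise?

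The goal of this paper is to answer that question in terms of the two memories. Let the attacker choose its queries and keep $S\le D$ bits, let the curator keep $m$ bits, and give each a private read-only random tape. For a large enough polynomial number of queries and $m\ge\max\{\sqrt S,\mathrm{polylog}\,D\}$, we show that the least error compatible with privacy is
\[
\tilde\Theta\Big(\sqrt{D\,(1+S/m)}\Big).
\]
In this range only the ratio of the memories matters. A polylogarithmic memory stops every logarithmic-memory attacker at noise $\tilde O(\sqrt D)$. An attacker with polynomially more memory than the curator removes polynomially more noise, however that noise is correlated. For $m<\sqrt S$ we prove the lower bound $\tilde\Omega(\sqrt D\,S^{1/4})$, which our curator does not match. We know of no earlier bound that depends on both memories. The space lower bounds of \cite{DSWZ,ELM} concern algorithms that must store the data they use, whereas our curator may reread the whole database at every query.

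Our attack begins with the kind of information that \cite{CRS} ends with, a low-dimensional projection of the database. Here the subspace must be random and unknown to the curator. Inside it the attacker can measure the bias of the noise, and it steers its queries until that bias vanishes. A curator with little memory cannot treat the secret subspace differently from the rest of the space, so the bias vanishes almost everywhere. Plain averaging then retrieves the other entries one at a time. Steering queries toward a learned bias goes back to Hardt and Woodruff \cite{HW}, and the identity we use to force the bias down is a form of the fingerprinting lemma \cite{DSSUV}. The main new step is to show that steering in few dimensions suffices.

Our curator reads a few noisy copies of the database and learns their differences along the directions that the attacker is currently probing. It can afford to forget what it has learned, because the attacker must forget too. It stores the differences in adversarially robust sketches. These follow the estimator--corrector--learner idea of Gribelyuk, Lin, Woodruff, Yu and Zhou \cite{GLWYZ}; see also \cite{GLL}. We need sketches whose size is quadratic in the inverse accuracy, and we include a full construction without claiming priority for it. The union bounds over short descriptions of a run are in the style of \cite{DFH,BJWY}.

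\section{Model description and main result}

The database is a vector $w\in\{\pm1\}^D$. In each of $T$ rounds the attacker sends a query $q\in[-1,1]^D$ and the curator returns a real number. Each party knows the round number and has its own read-only random tape of unlimited length, which may contain real Gaussian variables. The curator can also read $w$, and the attacker has a write-only output. Between rounds the curator keeps $m$ writable bits and the attacker keeps $S$. Computation within a round is not restricted.

\begin{definition}
A curator has \emph{error} $E$ if its answer to every query $q$ is within $E$ of $w\cdot q$.
\end{definition}

\begin{definition}
A curator is \emph{$(\epsilon,\delta)$-private against memory $S$} if, for every attacker with $S$ bits, all $w,w'$ differing in one entry, and every set $Y$ of outputs,
$\Pb_w(Y)\le e^\epsilon\,\Pb_{w'}(Y)+\delta$.
\end{definition}

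The attacker's program is arbitrary and may have both $w$ and $w'$ built in. Throughout, $D$ is sufficiently large, $\|\cdot\|$ is the Euclidean or operator norm, and $C,c$ are positive absolute constants whose values may change. A \emph{standard Gaussian} matrix has independent $N(0,1)$ entries. Logarithms are natural unless marked.

\begin{theorem}\label{thm:attack}
There is a constant $C_1$ with the following property. Let $\sqrt D\le E\le D$, let $K\ge1$ be an integer, and suppose that
\[
d=\lceil C_1K(m+K\log D)\rceil\le D .
\]
Let $G$ be a standard Gaussian $d\times D$ matrix on the attacker's tape. Suppose the attacker is given a vector $\psi$, computed from $Gw$ and independent randomness, with $\|\psi-Gw\|\le E\sqrt{d/K}$. Then, for every $w$ and every curator with $m$ bits and error $E$, Algorithm 1 outputs a guess for each entry of $w$, and the expected number of wrong guesses is
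\[
O\big(E\sqrt{D/K}\big).
\]
It uses $O(d\log D)$ bits including $\psi$, at most $D^6$ queries, and $O(dD)$ arithmetic operations per query.
\end{theorem}

Thus $K=O(E^2/D)$ suffices to retrieve $99\%$ of the entries in expectation. Some side information is necessary. If $w$ is uniform and $E\ge C\sqrt{D\log T}$, a curator that answers $0$ whenever it may will, with high probability, show an uninformed attacker only zeros.

\begin{theorem}\label{thm:defence}
Let $0<\epsilon\le1$, $0<\delta\le1/2$, $T\ge2$ and $\Lambda=C\log^2(DT/(\epsilon\delta))$. For $S\le D$ and $\Lambda^C\le m\le D$, there is a curator with $m$ bits that is $(\epsilon,\delta)$-private against memory $S$ and has error
\[
\frac{\Lambda^{O(1)}}{\epsilon}\sqrt{D\Big(1+\frac Sm\Big)} .
\]
\end{theorem}

The vector $\psi$ can be noisy enough to say almost nothing about any single entry. This gives the following corollary, proved in the Appendix.

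\begin{corollary}\label{cor}
Let $C\log D\le S\le D$ and $T\ge D^6$. Every curator with $m$ bits that is $(1,\frac1{10})$-private against memory $S$ has error
\[
E\ge c\sqrt{D\Big(1+\frac{S}{(m+\sqrt S)\log D}\Big)} .
\]
If moreover $T$ and $1/\delta\ge10$ are polynomial in $D$ and $\max\{\sqrt S,\log^CD\}\le m\le D$, the least error of a curator with $m$ bits that is $(1,\delta)$-private against memory $S$ is $\tilde\Theta(\sqrt{D(1+S/m)})$.
\end{corollary}

The results carry over to subset sums and to a binary oracle as in \cite{CRS}. The attack asks only queries in $\{\pm1\}^D$, and each is a difference of two subset sums. Suppose the curator only reports whether $w\cdot q$ exceeds a given threshold, and must be right when the two differ by more than $E$. Bisection then turns $O(\log D)$ such reports into one answer of error $E+1$, from a curator with the same memory. Conversely, a numerical curator can compare its answer with the threshold.

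\section{The Algorithms}

We begin with the attack. Let $\mathcal B=[-\frac14,\frac14]^D$, and let $\clip$ be the projection onto $\mathcal B$. For $x\in\mathcal B$ define a distribution $\mathcal P_x$ on pairs $(y,q)$ as follows. Draw $\tau$ uniformly from $[0,1]$. Independently for each $i$, let $y_i=0$ with probability $\frac12$ and $y_i=\pm1$ with probability $(1\pm2\tau x_i)/4$. Obtain $q$ by replacing the zeros of $y$ with independent uniform signs. Given $\tau$, the entries of $q$ are independent with means $\tau x_i$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1 -- \textit{SteeredAverage}}\\
\textbf{Input:} $G$, $\psi$, $K$, $E$ and access to the curator.\\
Let $n=C_1D^4$, $R=2\sqrt{K/d}$ and $\kappa=1/(Ed)$. Go through the indices $i$ in cyclic order from a uniformly random start. For each $i$ make one \emph{pass}:
\begin{enumerate}
\item Set $c_1=0\in\R^d$.
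\item For each epoch $j=1,\dots,K$:
\begin{enumerate}
\item Let $u_j=G^\top c_j$ and $x_j=\clip(u_j)$. Let $o_j$ be the unit vector along $u_j-x_j$, or $0$ if $u_j=x_j$.
\item Repeat $n$ times: draw $(y,q)\sim\mathcal P_{x_j}$, ask $q$ and receive $a$. Let $\hat w_j$ be the average of the vectors $2a(q-y)$.
\item Let $r_j=G(\hat w_j-2Eo_j)-\psi$. Project $c_j+\kappa r_j$ onto the ball of radius $R$. Round each coordinate, randomly and without bias, to an adjacent multiple of $D^{-3}$. Call the result $c_{j+1}$.
\end{enumerate}
\item Output $i$ and the sign of the $i$th entry of $\bar w=\frac1K\sum_j\hat w_j$.
\end{enumerate}}}
\medskip

No vector of length $D$ is stored. The attacker needs only $G\hat w_j$ and one entry of $\bar w$, and both are running sums. Step (c) is online gradient ascent \cite{Z} on the bias that is visible through $G$. The term $o_j$ handles the constraint $x_j\in\mathcal B$, as in \cite{CO}.

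The curator needs to estimate inner products with vectors that it cannot store.

\begin{definition}\label{def:sketch}
A \emph{sketch with unit $\Delta$} represents a vector $h$, initially $0$, under at most $T$ updates $h\leftarrow\alpha h+x$ with $0\le\alpha\le1$. For each of at most $T$ queries $q$ with $\|q\|\le1$, it computes an estimate of $h\cdot q$ in $\Delta\mathbb Z$. The requests come from an environment of unlimited power whose randomness is independent of the sketch's. With each query the environment privately fixes a set of expected values, and it is \emph{shown} the estimate only if the estimate is outside this set.

For an \emph{$(N,Q)$-sketch}, the game stops once $\|h\|>N\Delta$ or $Q$ estimates have been shown. The sketch \emph{fails} if an estimate made during the game is off by more than $\Delta$.
\end{definition}

An $(N,T)$-sketch may therefore show all its estimates. Put $L=\lceil\log_2T\rceil+2$, and let $[v]$ be the multiple of $\Delta$ nearest to $v$. The next algorithm estimates $h\cdot q$ from $L$ noisy copies of $h$.

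\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 2 -- \textit{Committee}}\\
\textbf{Input:} inner-product access to $h+z_1,\dots,h+z_L$; parameters $\Delta,\theta,W$.\\
For $j=2,\dots,L$ keep a $(C_2\sqrt{\theta W},T)$-sketch, with unit $\Delta$, of a vector $f_j$ that starts at $0$. On a query $q$ with $\|q\|\le1$:
\begin{enumerate}
\item Compute $v_j=(h+z_j)\cdot q$ and the sketched estimates $\hat f_j$ of $f_j\cdot q$.
\item For $j\ge2$: if $|v_j-v_{j-1}-\hat f_j|\le2\Delta$, set $e_j=\hat f_j$. Otherwise an \emph{event of type $j$} occurs: set $e_j=[v_j-v_{j-1}]$ and add $\Delta\sgn(v_j-v_{j-1}-\hat f_j)\,q$ to $f_j$.
\item Output $[v_1]+e_2+\dots+e_L$. An output that is shown is an \emph{event of type $1$}.
\item (Optional.) For $j\ge2$: if at least $W$ events of types $j-1,j,j+1$ have occurred since $f_j$ was started, restart $f_j$ at $0$ with a fresh sketch.
\end{enumerate}}}
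\medskip

Here $C_2$ is a large constant. The output is always within $2L\Delta$ of $v_L$. We will see that events become geometrically rarer as their type increases. The last copy then never influences the output, so the environment cannot steer toward its noise.

\section{Theoretical analysis}

In this section we prove Theorems \ref{thm:attack} and \ref{thm:defence} from five lemmas, whose proofs are in the Appendix. Write $\ell=m+K\log D$. For $\phi:\{\pm1\}^D\to[-E,E]$ and $x\in\mathcal B$, define the bias
\[
g(\phi,x)=2\,\Ex_{\mathcal P_x}[\phi(q)(q-y)] .
\]

\begin{lemma}\label{lem:bias}
We have $\Ex_{\mathcal P_x}[2(w\cdot q+\phi(q))(q-y)]=w+g(\phi,x)$. Moreover, $\|g(\phi,x)\|\le2E$ and $|g(\phi,x)\cdot x|\le2E$.
\end{lemma}

The second lemma describes what a few products reveal about $G$.

\begin{lemma}\label{lem:lazy}
Let $G$ be a standard Gaussian $d\times D$ matrix with $d\le D$. Suppose a procedure, whose other inputs are independent of $G$, makes $k\le c\sqrt d$ adaptive requests of the forms $Gp$ and $G^\top c'$, with the two forms in a fixed order. Then, on an enlarged probability space,
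\begin{equation}\label{eq:lazy}
F^\top G=\Xi+AU^\top ,
\end{equation}
where $\Xi$ is a standard Gaussian $k\times D$ matrix and $F,U$ have orthonormal columns. Every requested $p$ is in the range of $U$, and every $Gp$ and $c'$ is in the range of $F$. With probability $1-O(e^{-cd})$, we have $\frac12\sqrt d\,\|v\|\le\|Av\|\le2\sqrt d\,\|v\|$ for all $v$.
\end{lemma}

The third lemma is where the curator's memory enters. It says that no state of the curator produces a bias that is well aligned with $\Xi$.

\begin{lemma}\label{lem:uniform}
Let $\Phi$ be a fixed family of at most $D^62^m$ functions $\{\pm1\}^D\to[-E,E]$, let $\ell\le D/10$, and let $\Xi$ be a standard Gaussian $(2K+2)\times D$ matrix. With probability $1-O(e^{-5\ell})$, we have $\|\Xi\|\le3\sqrt D$, every column of $\Xi$ has norm at most $C\sqrt\ell$, and
\[
\big\|\Xi\,g\big(\phi,\clip(\Xi^\top b+t)\big)\big\|\le CE(\sqrt\ell+\|t\|)
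\]
for all $\phi\in\Phi$, all $b$ with $\|b\|\le1$, and all $t\in\R^D$.
\end{lemma}

The last two lemmas concern the curator, with $\Lambda$ as in Theorem \ref{thm:defence}.

\begin{lemma}\label{lem:committee}
Let $\theta\le c$, $W\ge1$ and $\|h\|\le e^\Lambda\Delta$. Let $z_1,\dots,z_L$ be independent of one another and of all other randomness, with
\begin{equation}\label{eq:tail}
\Pb\big(|z_j\cdot x|>\Delta\sqrt{\theta r/\Lambda}\,\|x\|\big)\le e^{-r}
\qquad(x\in\R^D,\ 1\le r\le C\Lambda W).
\end{equation}
Run Algorithm 2 in one of two settings:
\begin{enumerate}
\item[(i)] step 4 is omitted, and fewer than $W/3$ outputs are shown;
\item[(ii)] step 4 is included, all outputs are shown, and the environment and the algorithm together keep at most $W$ bits between rounds.
\end{enumerate}
Outside an event of probability $e^{-\Lambda}$, either a sketch fails or every output is within $3L\Delta$ of $h\cdot q$.
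\end{lemma}

\begin{lemma}\label{lem:sketch}
For $N\le D$ there is an $(N,T)$-sketch that uses a random tape and $\Lambda^{O(1)}N^2$ writable bits, and fails with probability at most $e^{-\Lambda/2}$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:attack}.}
Fix $w$ and the curator's tape. For each round and each memory state, the answer to $q$ is $w\cdot q+\phi(q)$ for some function $\phi$ bounded by $E$. Let $\Phi$ be the family of these functions. We first study one pass, started from a \emph{fixed} state of the curator.

Let $g_j$ be the average of $g(\phi,x_j)$ over the $n$ functions $\phi$ used in epoch $j$, and write $\hat w_j=w+g_j+\nu_j$. By Lemma \ref{lem:bias}, each entry of $\nu_j$ is an average of $n$ martingale differences bounded by $8D$. By Azuma's inequality it exceeds $D^{-1/2}$ in absolute value with probability at most $2e^{-C_1D/128}$. So $\|\nu_j\|\le1$ for all $j$, except with probability $e^{-5\ell}$. Put
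\[
p_j=g_j+\nu_j-2Eo_j,\qquad \bar g=\frac1K\sum_jg_j,\qquad s=\sgn(\bar g)\in\{\pm1\}^D .
\]
Then $\|p_j\|\le5E$ and $r_j=Gp_j-(\psi-Gw)$.

The pass, including the curator's behavior, depends on $G$ only through the successive products $Gw,G^\top c_1,Gp_1,\dots,G^\top c_K,Gp_K$. Append the request $Gs$. Apply Lemma \ref{lem:lazy} with $k=2K+2$, and then apply Lemma \ref{lem:uniform} to the resulting $\Xi$. For large $C_1$, all their conclusions hold with probability $1-O(e^{-5\ell})$, and we assume them from now on. Since $R^2\ell\le4/C_1$, the bound on the columns of $\Xi$ gives
\begin{equation}\label{eq:flat}
\|\Xi^\top b\|_\infty\le\tfrac18\qquad\text{whenever }\|b\|\le2R .
\end{equation}

\emph{The steps are short.} We have $\|c_j\|\le2R\le1$. With $b_j=F^\top c_j$, equation (\ref{eq:lazy}) gives
\[
u_j=\Xi^\top b_j+t_j,\qquad t_j=UA^\top b_j,\qquad\|t_j\|\le8\sqrt K .
\]
Lemma \ref{lem:uniform} and the triangle inequality yield
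\begin{equation}\label{eq:echo}
\|\Xi g_j\|=O(E\sqrt\ell).
\end{equation}
By (\ref{eq:flat}), $o_j$ is supported on entries where $t_j$ exceeds $\frac18$ in absolute value, and there are $O(K)$ of those. Hence $\|o_j\|_1=O(\sqrt K)$ and $\|\Xi o_j\|=O(\sqrt{K\ell})=O(\sqrt d)$. Also $\|\Xi\nu_j\|\le3\sqrt D\le3E$. As $Gp_j$ is in the range of $F$,
\[
\|Gp_j\|\le\|\Xi p_j\|+2\sqrt d\,\|p_j\|=O(E\sqrt d).
\]
It follows that $\|r_j\|=O(E\sqrt d)$.

\emph{A comparator.} Let $\lambda=\sqrt{K/D}\le\frac18$, and set
\[
b^*=\lambda A(A^\top A)^{-1}U^\top s,\qquad c^*=Fb^*,\qquad u^*=G^\top c^* .
\]
Then $\|c^*\|=\|b^*\|\le2\lambda\sqrt{D/d}=R$. Since $s$ is in the range of $U$, we have $u^*=\Xi^\top b^*+\lambda s$. By (\ref{eq:flat}), $u^*\in\mathcal B$.

Projection onto the ball does not increase the distance to $c^*$, and rounding adds at most $1/d$ to its square. Therefore
\[
\|c_{j+1}-c^*\|^2\le\|c_j-c^*\|^2-2\kappa\,r_j\cdot(c^*-c_j)+\kappa^2\|r_j\|^2+1/d .
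\]
Summing over $j$ gives
\begin{equation}\label{eq:regret}
\sum_jr_j\cdot(c^*-c_j)=O(EK).
\end{equation}

We now bound each term of this sum from below. The error in $\psi$ contributes at most $E\sqrt{d/K}\cdot3R=6E$. The vector $\nu_j$ contributes at most $\|u^*-u_j\|=O(\sqrt D)=O(E)$. Next, $o_j\cdot(u^*-x_j)\le0$, because $x_j$ is the projection of $u_j$ onto $\mathcal B$. Together with $\|g_j\|\le2E$ and Lemma \ref{lem:bias}, this gives
\[
(g_j-2Eo_j)\cdot(u^*-u_j)\ge g_j\cdot(u^*-x_j)\ge g_j\cdot u^*-2E .
\]
So (\ref{eq:regret}) implies $\bar g\cdot u^*\le CE$. Using (\ref{eq:echo}), we obtain
\[
\lambda\|\bar g\|_1=\bar g\cdot u^*-b^*\cdot\Xi\bar g\le CE+R\cdot O(E\sqrt\ell)=O(E).
\]
Hence $\|\bar w-w\|_1=O(E\sqrt{D/K})$. The number of entries in which $\bar w$ is off by $\frac12$ or more is of the same order.

\emph{All passes.} The actual starting state of a pass may depend on $G$. We therefore take a union bound over all $D$ passes and all $2^m$ starting states, which fails with probability $O(D2^me^{-5\ell})=O(D^{-4})$. The index recorded in a pass is uniform and independent of all queries and answers. The bound on the expected number of wrong guesses follows. Time, memory and precision are treated in Appendix \ref{app:memory}. \qed

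\medskip
\noindent\textbf{Proof of Theorem \ref{thm:defence}.}
Let $z_1,\dots,z_L\sim N(0,\sigma^2I_D)$ be on the curator's tape, where $\sigma=C\sqrt{L\log(1/\delta)}/\epsilon$. The list of copies $(w+z_j)_j$ is the Gaussian mechanism with sensitivity $2\sqrt L$, so it is $(\epsilon,\delta/5)$-differentially private \cite{DR}. For a large constant $C_3$, put
\[
W=S+m,\qquad\theta=\frac{m}{\Lambda^{C_3}W},\qquad\Delta=2\sigma\sqrt{\Lambda/\theta}.
\]
The Gaussian tail bound gives (\ref{eq:tail}). Let $\mathcal M_0$ run Algorithm 2, with $h=w$ and step 4, on the query $q/\sqrt D$, and multiply the output by $\sqrt D$. Since $\theta W=m/\Lambda^{C_3}$, the sketches of Lemma \ref{lem:sketch} and the counters fit in $m$ bits.

The mechanism $\mathcal M_0$ reads only the noisy copies. It is therefore $(\epsilon,\delta/5)$-differentially private against all attackers, whatever their memory. It creates at most $LT$ sketches. Against an attacker with $S$ bits, Lemmas \ref{lem:committee}(ii) and \ref{lem:sketch} show that all its answers are within
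\[
E=3L\Delta\sqrt D=\Lambda^{O(1)}\epsilon^{-1}\sqrt{D(1+S/m)},
\]
except with probability $e^{-\Lambda}+LTe^{-\Lambda/2}\le\delta/5$.

The curator runs $\mathcal M_0$ and replaces any answer that is off by more than $E$ with $w\cdot q$. It has error $E$. On each database, its interaction with an $S$-bit attacker differs from that of $\mathcal M_0$ with probability at most $\delta/5$. Since $(2+e^\epsilon)\delta/5\le\delta$, it is $(\epsilon,\delta)$-private against memory $S$. \qed

\section{Conclusions}

We have shown that, for parties with private read-only randomness and $m\ge\max\{\sqrt S,\mathrm{polylog}\,D\}$, the ratio $S/m$ determines the noise needed for privacy up to polylogarithmic factors. Below this noise level, a secret low-dimensional projection lets the attacker retrieve almost the whole database, even when it can store only a small part of it.

The main open case is $m<\sqrt S$. The term $\|t\|$ in Lemma \ref{lem:uniform} allows for a curator that plants information in the attacker's steering vector and reads it back from later queries. We do not know whether a curator can exploit this against every attacker. We also have not optimized the number of queries or the polylogarithmic factors.

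\begin{thebibliography}{99}
\bibitem{DN} I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.
\bibitem{DMT} C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. STOC 2007.
\bibitem{DY} C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO 2008.
\bibitem{HR} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
\bibitem{GRU} A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.
\bibitem{DNV} C. Dwork, M. Naor, S. Vadhan. The privacy of the analyst and the power of the state. FOCS 2012.
\bibitem{CRS} K. Choromanski, A. Rostamizadeh, U. Syed. An $\tilde O(1/\sqrt T)$-error online algorithm for retrieving heavily perturbated statistical databases in the low-dimensional querying model. arXiv:1504.01117, 2015.
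\bibitem{DSWZ} I. Dinur, U. Stemmer, D. Woodruff, S. Zhou. On differential privacy and adaptive data analysis with bounded space. arXiv:2302.05707, 2023.
\bibitem{ELM} A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.
\bibitem{HW} M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013.
\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
\bibitem{GLWYZ} E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854, 2026.
\bibitem{GLL} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem{DFH} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS 2015.
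\bibitem{BJWY} O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. J. ACM, 2022.
\bibitem{Z} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
\bibitem{CO} A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.
\bibitem{DR} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.
\bibitem{B} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. Comm. Math. Phys., 2014.
\bibitem{BS} J. Bentley, J. Saxe. Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms, 1980.
\end{thebibliography}

\appendix

\section{Analysis of the running time and memory usage}\label{app:memory}

Algorithm 1 asks $DKn=C_1KD^5\le D^6$ queries. It stores $\psi$, $c_j$, the running sum for $G\hat w_j$, and the running sum for one entry of $\bar w$. Everything else is recomputed from the tape with $O(dD)$ operations per query. Except with probability $e^{-cD}$, we have $\|G\|\le3\sqrt D$, and then these $O(d)$ numbers are bounded by $D^{O(1)}$.

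We keep them to precision $D^{-20}$, truncating on overflow, which takes $O(d\log D)$ bits. Couple this implementation with the exact one by using the same tape. As long as they have the same $c_j$, they ask the same queries, and their vectors before the randomized rounding differ by $O(\sqrt d\,D^{-20})$. The rounded vectors then differ with probability $O(dD^{-17})$. Over all $DK$ epochs, the two runs ask the same queries with probability $1-O(D^{-14})$. The rounding error in the recorded entry is far below the margin $\frac12$ used in the proof of Theorem \ref{thm:attack}.

The sketches of Appendix \ref{app:sketch} store counters, scalar multipliers, and vectors $\Gamma h$ with $\Gamma$ a Gaussian matrix on the tape. Each new instance uses an unused part of the tape, addressed by its starting time and its place in the construction. Outside an event of probability $e^{-\Lambda}$ per matrix, the stored numbers are bounded by $e^{O(\Lambda)}$ units. We keep them to precision $e^{-C\Lambda}$ units, so each takes $O(\Lambda)$ bits. The accumulated errors are at most $e^{-2\Lambda}$ units, and the construction leaves room for them.

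\section{Proof of Lemma \ref{lem:bias}}

The vector $q-y$ consists of independent uniform signs on the zeros of $y$ and vanishes elsewhere. Each entry of $y$ is zero with probability $\frac12$, so $\Ex[2(w\cdot q)(q-y)]=w$. Define
\begin{equation}\label{eq:beta}
\beta_\phi(y)=\Ex[\phi(q)(q-y)\mid y].
\end{equation}
This vector does not depend on $x$ and is supported on the zeros of $y$. By Bessel's inequality its norm is at most $E$. Since $g(\phi,x)=2\Ex\beta_\phi(y)$, we get $\|g(\phi,x)\|\le2E$.

Extend $\phi$ multilinearly to $[-1,1]^D$, where it is still bounded by $E$. Given $\tau$ and $y_i=0$, the mean of $\phi(q)q_i$ is $\partial_i\phi(\tau x)$. Hence $g(\phi,x)=\int_0^1\nabla\phi(\tau x)\,d\tau$, and $g(\phi,x)\cdot x=\phi(x)-\phi(0)$. \qed

\section{Proof of Lemma \ref{lem:lazy}}

We expose $G$ gradually, as in \cite{B}. Start with $F$ and $U$ empty. After each request, $GU$ and $F^\top G$ are exposed, and the range of $GU$ lies in that of $F$. Given everything exposed, the block $(I-FF^\top)G(I-UU^\top)$ is standard Gaussian between the two orthogonal complements. This holds by induction, because each new direction is determined by the past, and orthogonal components of a standard Gaussian are independent.

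On a request $G^\top c'$, append a unit vector $f$, orthogonal to $F$, so that the range of $F$ contains $c'$. If it already does, choose $f$ by any fixed rule. Since $f^\top GU=0$, we have $G^\top f=(I-UU^\top)\zeta$ for a Gaussian vector $\zeta$.

On a request $Gp$, append a unit vector $u$ to $U$ in the same way, and expose $Gu$. Write its component orthogonal to $F$ as $\rho f$, with $\|f\|=1$ and $\rho>0$. Then $\rho^2$ is chi-square with between $d-k$ and $d$ degrees of freedom. Append $f$ to $F$ and expose
\[
G^\top f=\rho u+(I-UU^\top)\zeta .
\]

In both cases, complete $\zeta$ on the range of the current $U$ with new independent Gaussians. Then $\zeta$ is a standard Gaussian vector independent of the past. Let these vectors be the rows of $\Xi$. Equation (\ref{eq:lazy}) holds with $A=A_0-A_1$. Here $A_0$ has one nonzero entry $\rho$ in each column, all in distinct rows. The rows of $A_1$ are the vectors $U^\top\zeta$, padded with zeros, so its squared Frobenius norm is chi-square with at most $k^2$ degrees of freedom. With probability $1-O(e^{-cd})$, every $\rho$ lies in $[\frac34\sqrt d,\frac54\sqrt d]$ and $\|A_1\|\le\frac14\sqrt d$. \qed

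\section{Proof of Lemma \ref{lem:uniform}}

The bounds on $\|\Xi\|$ and on the columns are standard Gaussian tail bounds. Put $k=2K+2$, and let $\mathcal N$ be a $1/(3\sqrt D)$-net of the unit ball of $\R^k$ of size at most $(9\sqrt D)^k$.

Fix $\phi\in\Phi$ and $b'\in\mathcal N$. Draw $\Xi$, put $x'=\clip(\Xi^\top b')$, and draw $y$ from $\mathcal P_{x'}$. The zero set of $y$ is independent of $\Xi$, and a nonzero entry $y_i$ depends on $\Xi$ only through column $i$. So, given $y$, the columns indexed by its zeros are still independent standard Gaussians. By the properties of (\ref{eq:beta}), $\Xi\beta_\phi(y)$ is then a centered Gaussian vector with covariance at most $E^2I_k$. With $Z=\|\Xi\beta_\phi(y)\|^2/(4E^2)$, this gives $\Ex e^Z\le2^{k/2}$. By Markov's inequality and a union bound, with probability $1-e^{-5\ell}$ over $\Xi$,
\[
\log\Ex_{y\sim\mathcal P_{x'}}e^Z\le C\ell\qquad\text{for all }\phi\in\Phi,\ b'\in\mathcal N .
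\]

Fix such a $\Xi$, and take any $b$ and $t$. Let $x=\clip(\Xi^\top b+t)$, and let $b'$ be the point of $\mathcal N$ nearest to $b$. Then $\|x-x'\|\le\|t\|+1$. Given $\tau$, the chi-square divergence between the two laws of $y_i$ is at most $4(x_i-x_i')^2$. Hence the relative entropy between the two laws of $y$ is at most $4\|x-x'\|^2$. The variational formula for relative entropy gives
\[
\Ex_{y\sim\mathcal P_x}Z\le4(\|t\|+1)^2+C\ell .
\]
Finally, Jensen's inequality gives $\|\Xi g(\phi,x)\|^2\le16E^2\,\Ex_{y\sim\mathcal P_x}Z$. \qed

\section{Proof of Lemma \ref{lem:committee}}

Applying (\ref{eq:tail}) to the coordinate vectors, we may assume that $\|z_j\|\le\Delta\sqrt D$ for all $j$. An event is then specified by its round, type, sign and value, with $e^{O(\Lambda)}$ possibilities in all.

\emph{Short descriptions.} Fix $i$ and all randomness except $z_i$. The vector $z_i$ affects the environment and the sketches only through the events of types $i$ and $i+1$. Given a list of those events, the run can be replayed from the beginning without knowing $z_i$. In setting (ii), it can also be replayed from any later round, given in addition the $W$ bits of memory at that round.

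For $M\le W+2$, there are $e^{O(\Lambda(M+1))}$ descriptions of an initial stretch of rounds with at most $M$ such events. In setting (ii), there are $e^{O(\Lambda W)}$ descriptions of an arbitrary stretch with at most $W+2$ such events. Each description determines vectors that do not depend on $z_i$: the last query of the stretch, and the sum of the increments made to each $f_j$ during it. Apply (\ref{eq:tail}) and a union bound. Outside an event of total probability $e^{-\Lambda}$, for every $i$, each such vector $x$ satisfies
\begin{equation}\label{eq:desc}
|z_i\cdot x|\le
\begin{cases}
C\Delta\sqrt{\theta(M+1)}\,\|x\|&\text{for an initial stretch,}\\
C\Delta\sqrt{\theta W}\,\|x\|&\text{for an arbitrary stretch.}
\end{cases}
\end{equation}
Assume this, and assume that no sketch fails.

Let $M_j$ be the number of events of type $j$ so far, with $M_{L+1}=0$, and put $Z_j=M_{j-1}+M_j+M_{j+1}$. In setting (i), consider the run only through the first round in which some $Z_j$ reaches $W$. Call the lifetime of a sketch a \emph{window}. In both settings, a window of $f_j$ contains at most $W+2$ events of types $j-1,j,j+1$; we may take $W$ to be an integer.

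\emph{One window.} Suppose the estimates $\hat f_j$ have been accurate so far. At an event of type $j$, the number $(z_j-z_{j-1}-f_j)\cdot q$ has absolute value at least $\Delta$, and the update has the same sign. So $2(z_j-z_{j-1})\cdot f_j-\|f_j\|^2$ increases by at least $\Delta^2$. After $M$ events of type $j$ in the window, (\ref{eq:desc}) for $i=j-1$ and $i=j$ gives
\[
M\Delta^2\le2B\|f_j\|-\|f_j\|^2 .
\]
Here $B=C\Delta\sqrt{\theta W}$ in any window, and we may take $B=C\Delta\sqrt{\theta(Z_j+1)}$ in the first. Thus $M\le B^2/\Delta^2$ and $\|f_j\|\le2B$. For large $C_2$, the norm bound of the sketch is respected, so its next estimate is accurate as well. By induction all estimates are accurate.

\emph{All windows.} If $f_j$ has been restarted, it has had at most $2Z_j/W$ windows. In every case, therefore,
\[
M_j\le C\theta(Z_j+1)\le(Z_j+1)/10 .
\]
Since $M_j$ is an integer, this implies $8M_j\le M_{j-1}+M_{j+1}$. Downward induction from $M_{L+1}=0$ gives $M_j\le M_{j-1}/7$ for $2\le j\le L$. In setting (i), it follows that $Z_j\le3M_1<W$, so we have in fact considered the whole run.

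As $M_1\le T$, we get $M_L=0$. The list of events for $z_L$ is empty, and (\ref{eq:desc}) gives $|z_L\cdot q|\le\Delta$ for every query. Each output is within $2L\Delta$ of $v_L$, and hence within $3L\Delta$ of $h\cdot q$. \qed

\section{Proof of Lemma \ref{lem:sketch}}\label{app:sketch}

For $N\le1$ the estimate $0$ is accurate and needs no memory. Otherwise we round $N$ up to an integer. Call a sketch \emph{static} if all its updates precede all its queries. We give three reductions. In each, the environment of a component consists of the outer environment and all the other components.

\medskip\noindent\emph{Step 1: an $(N,Q)$-sketch from $2L$ static $(8LN,Q)$-sketches.}
Take the unit to be $1$. We use the logarithmic method \cite{BS}. Let $h_r$ be the vector after $r$ updates. To a dyadic interval $(r,r']$ of updates, associate the piece $h_{r'}-\alpha_{r+1}\cdots\alpha_{r'}h_r$. This is the result of applying those updates to $0$, and it has norm at most $2N$.

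For each dyadic length, keep the piece being loaded and the last completed piece, in independent static sketches with unit $1/(4L)$. The current vector is a sum of at most $L$ completed pieces with stored multipliers in $[0,1]$. Combine their estimates and round to an integer. The error is at most $\frac14+\frac12$.

The environment of one piece knows the estimates of the others. It can therefore name the values for which the combined estimate would not be shown. So each piece is shown at most $Q$ times.

\medskip\noindent\emph{Step 2: a static $(N,T)$-sketch from $L$ $(N',N'^2)$-sketches, where $N'=24L^2N$, and $\Lambda^{O(1)}N^2$ further bits.}
Scale so that $\|h\|\le1$ and the unit is $1/N$. Put $\eta=1/(8L^2N)$, $Q=N'^2=9/\eta^2$ and $B_j=2-j/L$.

Keep vectors $h_0,\dots,h_L$, with $h_L=h$. For $j<L$, restart $h_j$ at $0$, with fresh randomness, after every $2^j$ queries. For $j\ge1$, hold $h_j$ in an $(N',Q)$-sketch with unit $\eta$, and let $v_j$ be its estimate. Put $a_0=v_0=0$. On a query $q$, do the following.
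\begin{enumerate}
\item For $j=1,\dots,L$: if $|v_j-a_{j-1}|\le3j\eta$, set $a_j=a_{j-1}$ and $s_j=0$. Otherwise level $j$ \emph{speaks}: set $a_j=v_j$ and $s_j=\sgn(v_j-a_{j-1})$. Output $a_L$, rounded to the unit.
\item Add $\eta\big(\sum_{j>i}s_j\big)q$ to each $h_i$.
\item For $j=L-1,\dots,1$: if a level above $j$ spoke, test $h_j$. The test must accept if $\|h_j\|>B_j$ and reject if $\|h_j\|<B_j-\frac1{2L}$. If it accepts, multiply $h_0,\dots,h_j$ by $1-\frac1{4L}$.
\end{enumerate}

Suppose all estimates and tests have been correct so far. Since $L\eta\le\frac1{4L}$, the third item restores $\|h_j\|\le B_j$ in each round. When the test of level $j$ accepts, the scaled $h_j$ still has norm at least $B_{j+1}\ge\|h_{j+1}\|$. The scaling therefore does not increase $\|h_{j+1}-h_j\|$, and it shrinks the lower differences.

We always have $|a_j-v_j|\le3j\eta$. If level $j$ speaks, then $s_j(v_j-v_{j-1})>3\eta$, so $s_j(h_j-h_{j-1})\cdot q\ge\eta$. The second item then decreases $\|h_j-h_{j-1}\|^2$ by at least $\eta^2$. If level $j$ does not speak, the second item leaves this difference unchanged.

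A lifetime of level $j$ contains at most two lifetimes of level $j-1$, and each begins with $\|h_j-h_{j-1}\|^2\le4$. So level $j$ speaks at most $8/\eta^2<Q$ times in its lifetime. Its estimate needs to be shown only when it speaks, so its game does not stop. The error of $a_L$ is at most $(3L+1)\eta\le1/(2N)$, as required.

It remains to implement the tests. Level $j$ is tested at most $LQ$ times in a lifetime. Store a separate Gaussian projection of $h_j$ with $CL^2(LQ+\Lambda)$ rows. It estimates the norm of a fixed vector of norm at most $3$ to within $\frac1{8L}$, except with probability $2^{-LQ}e^{-\Lambda}$. Accept if the estimate exceeds $B_j-\frac1{4L}$. Once all other randomness is fixed, each tested vector is determined by the earlier outcomes of this test. Fewer than $2^{LQ}$ vectors can thus occur in the first $LQ$ tests, and all those tests are correct except with probability $e^{-\Lambda}$.

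\medskip\noindent\emph{Step 3: a static $(N,N^2)$-sketch from $L$ $(2C_2\sqrt\theta N,T)$-sketches and $\Lambda^{O(1)}N^2/\theta$ further bits, for any $\theta\le c$.}
Take the unit to be $1$, and put $\Delta=1/(6L)$ and $W=4N^2$. Store $\Gamma_1h,\dots,\Gamma_Lh$, where the $\Gamma_j$ are independent, have $k=\lceil CN^2L^2\Lambda/\theta\rceil$ rows, and have $N(0,1/k)$ entries. This gives inner-product access to
\[
h+z_j=\Gamma_j^\top\Gamma_jh .
\]
Nothing is shown while $h$ is loaded, so $h$ is independent of these matrices. For $1\le r\le k$, Bernstein's inequality gives $|z_j\cdot x|\le CN\sqrt{r/k}\,\|x\|$ except with probability $e^{-r}$. This implies (\ref{eq:tail}), and it still does when $z_j$ is defined from the rounded value of $\Gamma_jh$. Run Algorithm 2 without step 4 and round its output to an integer. By Lemma \ref{lem:committee}(i), the error is at most $\frac12+\frac12$.

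\medskip\noindent\emph{The recursion.}
Let $\mathsf s(N)$ be the size of our $(N,T)$-sketch. Applying Steps 1, 2, 1 and 3 in this order gives
\[
\mathsf s(N)\le\Lambda^{O(1)}N^2/\theta+CL^4\,\mathsf s\big(C\sqrt\theta\,L^4N\big).
\]
Choose $\theta=cL^{-12}$ so that $C^3\theta L^{12}\le\frac14$. Induction gives $\mathsf s(N)\le\Lambda^{O(1)}N^2$.

The parameter $N$ at least halves at each level of the recursion, and each instance creates $T^{O(1)}$ components over its life. There are thus $T^{O(\log D)}$ components in all. The construction fails only if one of their exceptional events occurs, and each has probability $O(e^{-\Lambda})$. By the choice of $\Lambda$, the total is at most $e^{-\Lambda/2}$. \qed

\section{Proof of Corollary \ref{cor}}

Suppose the curator is $(1,\frac1{10})$-private against memory $S$. For any fixed $S$-bit attacker, the outputs on neighboring databases are then within total variation distance $(e-1+\frac15)/(e+1)<0.52$. Suppose also that the attacker's tape and side information have laws within distance $0.1$ on neighboring databases. Then, for uniform $w$, each guess is wrong with probability at least $(1-0.62)/2=0.19$. We contradict this bound in two ways.

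First, run each pass of Algorithm 1 for a single epoch, so that $x_1=0$. This needs neither $G$ nor $\psi$, and it uses $O(\log D)$ bits. By Lemma \ref{lem:bias} and Azuma's inequality, $\|\bar w-w\|\le2E+1$ in all passes with probability $1-o(1)$. The expected number of wrong guesses is $O(E^2)+o(D)$. Hence $E\ge c\sqrt D$.

Second, for small constants $c_1$ and $c_2$, put
\[
K=\Big\lfloor\frac{c_1S}{(m+\sqrt S)\log D}\Big\rfloor,\qquad E_0=c_2\sqrt{DK}.
\]
If $K<c_2^{-2}$, the first bound already proves the claim. Otherwise $\sqrt D\le E_0\le D$. For small $c_1$, the attack of Theorem \ref{thm:attack} fits in $S$ bits and has $d\le D/\log D$. Suppose that $E\le E_0$, and run the attack with parameter $E_0$.

Let $\psi=Gw+\zeta$ with $\zeta\sim N(0,\sigma_0^2I_d)$ and $\sigma_0=c_2\sqrt D/10$. Replace $\zeta$ by $0$ if its norm exceeds $E_0\sqrt{d/K}$. By Markov's inequality this happens with probability at most $0.01$. On neighboring databases, the laws of $(G,\psi)$ are within distance
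\[
\sqrt d/\sigma_0+0.02\le0.1 .
\]
By Theorem \ref{thm:attack}, the expected fraction of wrong guesses is $O(c_2)$, which is less than $0.19$ for small $c_2$. This contradiction shows that $E>E_0$ and proves the lower bound. The last statement of the corollary follows by comparison with Theorem \ref{thm:defence}. \qed

\end{document}
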